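\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\DE}{\stackrel{\mathrm{def}}{=}}
\newcommand{\bpara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Sparse Sampling in Fractional Fourier Domain:\\
A Short Proof of the Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse signals can be recovered from finitely many low-pass samples in the
fractional Fourier transform (FrFT) setting. Pavl\'{\i}\v{c}ek and Bhandari gave
the criterion $N\geq 2KM$ for $N$ samples, $K$ spikes and a kernel made of $M$
sinc translates. Their proof goes through finite-difference annihilation and the
null space of a data matrix. We prove the criterion by evaluating one explicit
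test function, with partial fractions as the only tool. The same argument covers
spikes on the sampling grid and sinc translates that cancel. It identifies every
spike except those that contribute to no sample, which no method can recover.
The test function also yields a time-domain recovery algorithm.
\end{abstract}

\tableofcontents

\section{Introduction}

\IEEEPARstart{F}{ractional} powers of the Fourier operator go back at least to
Condon \cite{Condon}. They form the fractional Fourier transform (FrFT), a family
indexed by an angle $\theta$ that contains the Fourier transform at
$\theta=\pi/2$. Each angle has its own notion of low-pass filtering, and one may
ask how many filtered samples identify a train of spikes. Two approaches to this
question have been developed.

\begin{itemize}
\item {\bf Transform-Domain Recovery.} The spikes are turned into a sum of
exponentials, whose parameters are found by spectral estimation \cite{BM,BE}.

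\item {\bf Time-Domain Recovery.} Vetterli, Marziliano and Blu \cite{VMB}
recovered $K$ spikes directly from $2K$ samples taken with the sinc kernel.
Pavl\'{\i}\v{c}ek and Bhandari extended that method to the FrFT and to a larger
class of kernels, with the following outcome.
\end{itemize}

\begin{theorem}[{\cite[Theorem 2]{PB}}]
\label{thm:PB}
If the FrFT order and the sampling kernel, built from $M$ sinc translates, are
known, then a $K$-sparse signal can be recovered from $N\geq 2KM$ uniform samples.
\end{theorem}

\bpara{Motivation and Contributions.}
The only proof of Theorem~\ref{thm:PB} known to us is the one in \cite{PB}. It
writes the samples as values of a rational function, clears the denominator,
removes the numerator by a finite difference of order $KM$, and takes the roots
of a null vector of the resulting matrix. Two points remain open after these
steps.
\begin{itemize}
\item The true denominator is shown to be a null vector, but a computed null
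vector need not reveal the spikes. An example is given in
Section~\ref{sec:main}.
\item The spikes are tacitly assumed to avoid the sampling grid. Some restriction
is necessary, since a spike on the grid and far from the sampling window
contributes nothing to the data.
\end{itemize}
This paper offers the following.
\begin{itemize}
\item A short proof of the criterion, in which one linear combination of the
samples isolates one nonzero coefficient. It uses no finite differences,
matrices or root finding. It settles both points above, and needs only the
restriction that is necessary.
\item An explicit recovery algorithm for the same number of samples, derived from
the same linear combination.
\end{itemize}

The ingredients are classical. Identity \eqref{eq:rep} below is the known
equivalence between Lagrange interpolation and binomially windowed sinc
interpolation \cite{KW,Yekta}. Combining samples to obtain moments, followed by
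Prony's method, is the strategy used in \cite{DVB} for compactly supported
kernels. Subtracting two candidate signals is standard in sparse recovery
\cite{DE}. Off the grid, the linear independence that our test function expresses
amounts to the nonsingularity of Cauchy matrices. Petz, Plonka and Derevianko
\cite{PPD} solve a closely related problem for cosine sums by rational
interpolation, and treat on-grid terms in a separate post-processing step. Our
contribution is the use of \eqref{eq:rep}, together with an observation on
endpoints, to prove the full criterion on and off the grid at once. The proof
relies on none of these references.

\section{Mathematical Preliminaries}

We adopt the model of \cite{PB}. Throughout, $T>0$, $\theta\notin\pi\mathbb Z$,
and $\sinc(x)=\sin(\pi x)/(\pi x)$ with $\sinc(0)=1$.

\begin{definition}[Chirp and Fractional Convolution \cite{Zayed}]
Put $\xi_\theta(t)=\exp(\jmath\frac{\cot\theta}{2}t^2)$ and
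$C_\theta=\sqrt{(1-\jmath\cot\theta)/(2\pi)}$. With $*$ the ordinary convolution,
\[
f*_\theta g\DE C_\theta\,\xi_\theta^*\cdot\big((\xi_\theta f)*(\xi_\theta g)\big).
\]
\end{definition}

\bpara{Signal Model and Measurements.}
The signal and the kernel are
\begin{equation}
\label{eq:model}
s_K(t)=\sum_{k=0}^{K-1}c_k\,\delta(t-t_k),\qquad
\phi_M(t)=\xi_\theta^*(t)\sum_{m=0}^{M-1}p_m\sinc\Big(\frac tT-m\Big).
\end{equation}
The $t_k$ are distinct real numbers and the $c_k$ are nonzero complex numbers.
The known weights $p_m\in\mathbb C$ are not all zero. Let $p_\alpha$ and $p_\beta$
be the first and the last nonzero weight.

Write $\bar t_k=t_k/T$ and $a_k=c_k\xi_\theta(t_k)$. We call the points
$\bar t_k+m$, $m=\alpha,\dots,\beta$, the \emph{nodes} of the $k$th spike, and
denote the set of all nodes by $U$. Sampling $y=s_K*_\theta\phi_M$ and removing
the known chirp gives
\begin{equation}
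\label{eq:samples}
z[n]\DE\frac{\xi_\theta(nT)}{C_\theta}\,y(nT)=\sum_{u\in U}b_u\sinc(n-u),
\qquad
b_u\DE\sum_{(k,m):\ \bar t_k+m=u}a_kp_m .
\end{equation}
We take $n=0,\dots,N-1$. Any other $N$ consecutive indices reduce to these by an
integer shift of $n$ and $u$ in \eqref{eq:samples}.

\begin{definition}[Visible Spike]
A real number is \emph{blind} if it is an integer outside $\{0,\dots,N-1\}$.
A spike is \emph{visible} if at least one of its nodes is not blind.
\end{definition}

Every spike with $t_k\notin T\mathbb Z$ is visible. If $u$ is blind, then
$\sinc(n-u)=0$ for $n=0,\dots,N-1$. Hence a spike that is not visible contributes
zero to every sample, whatever its amplitude, and cannot be recovered.

\bpara{Problem Statement.}
Find the locations and amplitudes of all visible spikes from
$z[0],\dots,z[N-1]$.

\section{Recovery Algorithm and Guarantees}
\label{sec:main}

The precise form of Theorem~\ref{thm:PB} is the following.

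\begin{theorem}[Sampling Criterion]
\label{thm:main}
Let $N\geq 2KM$. If two signals with at most $K$ spikes each have the same $N$
samples, then their visible spikes have the same locations and amplitudes.
In particular, the samples determine $s_K$ whenever its spikes are visible.
\end{theorem}

\begin{proof}
Define the window
\[
W(x)\DE\frac{\sin(\pi x)}{x(x-1)\cdots(x-N+1)},
\]
extended by continuity. Its real zeros are exactly the blind points. For a
polynomial $A$ of degree less than $N$, expand $A(x)/\prod_{n=0}^{N-1}(x-n)$ in
partial fractions and use $\sin(\pi x)/(x-n)=(-1)^n\pi\sinc(n-x)$. This gives
\begin{equation}
\label{eq:rep}
W(x)A(x)=\sum_{n=0}^{N-1}W(n)A(n)\sinc(n-x),\qquad x\in\mathbb R,
\end{equation}
where the coefficients are identified by setting $x=n$. By \eqref{eq:samples},
every spike train therefore satisfies
\begin{equation}
\label{eq:key}
\Lambda(A)\DE\sum_{n=0}^{N-1}W(n)A(n)\,z[n]=\sum_{u\in U}b_u\,W(u)A(u).
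\end{equation}

Suppose that the theorem fails. The difference of the two signals then has zero
samples and at most $2K$ spikes, at least one of them visible. Let $U$ and $b_u$
refer to this difference, so that $|U|\leq 2KM\leq N$.

Extend a non-blind node to a maximal run $w,w+1,\dots,w+r$ in $U$. As
$w-1\notin U$, the only spike having $w$ as a node is the one that starts there,
so $b_w=a_kp_\alpha\neq0$ for that spike. Likewise $b_{w+r}\neq0$. If both ends
were blind, the run would consist of integers and reach past both ends of
$\{0,\dots,N-1\}$, contrary to $|U|\leq N$. So one end $v$ has $b_vW(v)\neq0$.

Now take $A(x)=\prod_{u\in U\setminus\{v\}}(x-u)$, which has degree less than
$N$. Then \eqref{eq:key} reads
\[
0=b_v\,W(v)\,A(v)\neq0,
\]
a contradiction.
\end{proof}

When all spikes avoid the grid, as in the proof in \cite{PB}, the paragraph on
runs shortens to ``let $v$ be the smallest node.'' The choice $\theta=\pi/2$,
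$M=1$ gives the $2K$-sample criterion of \cite{VMB}.

\bpara{Recovery Algorithm.}
The theorem is now proved. We next show how to compute the signal that it
identifies. Let $U$ and $b_u$ refer to $s_K$ again, and put $L=KM$ and
\[
V=\{u\in U: b_uW(u)\neq0\},\qquad A_v(x)=\prod_{u\in V\setminus\{v\}}(x-u).
\]
Then $|V|\leq L$, and $\Lambda$ can be evaluated from the samples.

\smallskip
\noindent\emph{1) From samples to nodes (Prony's method).}
Find the monic polynomial $Q$ of least degree that solves the linear equations
\begin{equation}
\label{eq:prony}
\Lambda(x^jQ)=0,\qquad j=0,\dots,L-1 .
\end{equation}
Its roots form the set $V$, and $b_v=\Lambda(A_v)/\big(W(v)A_v(v)\big)$ for
$v\in V$.

Indeed, if $\deg Q\leq L$, then \eqref{eq:key} applies to each $x^jQ$ because
$2L\leq N$. So \eqref{eq:prony} holds if $Q$ vanishes on $V$. Conversely, since
$\deg A_v<L$, \eqref{eq:prony} implies
$0=\Lambda(A_vQ)=b_vW(v)A_v(v)Q(v)$, and thus $Q(v)=0$ for each $v\in V$. The
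monic solution of least degree is therefore $\prod_{v\in V}(x-v)$. The formula
for $b_v$ is \eqref{eq:key} with $A=A_v$.

\smallskip
\noindent\emph{2) From nodes to spikes.}
First suppose that the spikes avoid the grid. The smallest $v\in V$ is then the
first node of the leftmost spike, and no other spike shares it. That spike has
\begin{equation}
\label{eq:peel}
t_k=(v-\alpha)T,\qquad c_k=\xi_\theta^*(t_k)\,b_v/p_\alpha .
\end{equation}
Subtract its contribution from the coefficients $b_u$, update $V$, and repeat
until $V$ is empty.

In general, work outwards from a gap. The intervals
$[\bar t_k+\alpha,\bar t_k+\beta]$ contain at most $KM<N$ integers, so some
$g\in\{0,\dots,N-1\}$ lies in none of them. A visible spike to the right of $g$
has a non-blind first node, since otherwise all its nodes would be integers
$\geq N$. Hence \eqref{eq:peel}, applied repeatedly to the smallest $v\in V$ above
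$g$, extracts these spikes. Those to the left of $g$ follow symmetrically from the
largest $v\in V$ below $g$, with $\beta$ in place of $\alpha$. As $g$ is unknown,
try its $N$ possible values, extract at most $K$ spikes in each trial, and accept
an output that reproduces the samples. A true gap yields such an output. Every
extracted spike has a non-blind node, so any accepted output is correct by
Theorem~\ref{thm:main}.

\bpara{Worked Example.}
Let $\theta=\pi/2$, $T=1$, $K=M=2$, $p_0=p_1=1$, $N=8$ and
$s_2(t)=\delta(t-\frac12)-\delta(t-\frac32)$. The two contributions at the node
$\frac32$ cancel, leaving
\[
z[n]=\sinc(n-\tfrac12)-\sinc(n-\tfrac52).
\]
Every multiple of $(x-\frac12)(x-\frac52)$ of degree at most four solves the
annihilation equations of \cite{PB}, so a null vector need not have a root at the
spike location $\frac32$. Here, Step~1 returns $V=\{\frac12,\frac52\}$ with
coefficients $1$ and $-1$. Step~2 removes $\delta(t-\frac12)$, which leaves the
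coefficient $-1$ at both $\frac32$ and $\frac52$. It then removes
$-\delta(t-\frac32)$ and stops.

\section{Conclusion}

The criterion $N\geq 2KM$ follows from one fact: $N$ consecutive sinc translates
reproduce every polynomial of degree less than $N$, up to a fixed window. Two
candidate signals have at most $2KM$ nodes between them, so such a polynomial can
isolate a node at which they differ. This identifies every visible spike, on or
off the grid, and leads to an explicit reconstruction. Our results concern exact
samples. We have not studied the stability of the algorithm under noise, its
performance relative to the Cram\'er--Rao bounds of \cite{PB}, or whether fewer
than $2KM$ samples suffice when $M>1$.

\end{document}
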